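# Fully Combinatorial Submodular Function Minimization by Insertion Sort

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Iwata's theorem that a submodular function can be minimized in strongly polynomial time by additions, subtractions, comparisons, and evaluations of the function. On a ground set of size $n$, the algorithm makes $O(n^7)$ oracle calls and $O(n^8)$ other operations. The function may take its values in any totally ordered abelian group.

## 1 Introduction

Throughout, $U$ is a ground set with $n\ge 1$ elements. We call a set function $f$ on $U$ *submodular* when

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$$

holds for all $X,Y\subseteq U$. The problem is to find a set of least value, given an oracle that evaluates $f$.

The first strongly polynomial algorithm, due to Grötschel–Lovász–Schrijver [5], uses the ellipsoid method. Combinatorial ones were found by Iwata–Fleischer–Fujishige [8] and Schrijver [12], and the latter asked whether multiplication and division can be avoided. An algorithm that uses only additions, subtractions, comparisons, and oracle calls is said to be *fully combinatorial*. Iwata [6] gave one with $O(n^9\log^2 n)$ oracle calls and operations, valid over every totally ordered abelian group. The bound was improved by Iwata [7] and Iwata–Orlin [9], and recently by Kamiyama [10], who needs $O(n^5)$ oracle calls and $O(n^6)$ other operations.

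Kamiyama's proof is the simplest earlier one that we know, and the closest to ours. It dispenses with the scaling phases, augmenting paths, and stored extreme bases of [6]. Instead it accumulates greedy vectors in a vector of priorities, which it re-sorts by exchanging sometimes two elements and sometimes two priorities. The main work is to show that the priorities outside a minimizer stay bounded. This takes an analysis of the exchanges, a second greedy inequality for the complement of the minimizer, and a potential that compares the sum of any $k$ out of $r$ priorities with a multiple of $k(r-k)$ [10, Lemmas 3.8 and 3.11–3.13].

The present paper removes that part of the argument. We keep a number for each *pair* of elements, and in each round we add bounded nonnegative amounts to the consecutive pairs of one ordering. Since every tournament has a Hamiltonian path, the ordering can be chosen so that each number we need to control is raised only when it is nonpositive. These numbers are then bounded for a trivial reason. What remains is to apply the usual greedy inequality and count the pairs in one cut. The resulting bounds, $O(n^7)$ oracle calls and $O(n^8)$ other operations, imply the theorem of [6]. They are weaker than those of [10] by a factor of $n^2$.

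Several ingredients are borrowed. The graph of implications, its use to bound marginal values, and the flow on a complete graph come from [6, 8]. Our outer loop is a variant of those in [6, 10], and greedy vectors are added with unit weights and then discarded, as in [10]. Measuring $f$ from the best value seen so far is the sliding technique of Dadush–Végh–Zambelli [2], also used by Ene–Nguyen [4]. Keeping a separate balance for each pair resembles the local greedy rule for the carpool problem; see Ajtai et al. [1]. Our contribution is to send function values along a Hamiltonian path chosen by the signs of the flow. No result of these papers is assumed below.

Section 2 proves two elementary facts about orderings. Section 3 reduces minimization to a procedure Imply, which is given in Section 4. Section 5 counts the operations.

## 2 Linear Orderings

Function values lie in a totally ordered abelian group, for example $\mathbf R$. An integer multiple of a value means a repeated sum; such multiples occur only in the analysis. We write $S+v$ for $S\cup\{v\}$. A submodular function $f$ on the subsets of a finite set $V$ satisfies

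$$f(T+v)-f(T)\le f(S+v)-f(S)\qquad (S\subseteq T\subseteq V,\ v\in V\setminus T).\tag{1}$$

Given $A\subseteq V$ and an ordering $(v_1,\dots,v_m)$ of $V\setminus A$, we put

$$L_0=A,\qquad L_i=A\cup\{v_1,\dots,v_i\}\quad(1\le i\le m).$$

The first fact is the inequality behind the greedy algorithm of Edmonds [3].

**Lemma 2.1** *If $A\subseteq X\subseteq V$, then*

$$\sum_{i\ge 1:\ v_i\in X}\bigl(f(L_i)-f(L_{i-1})\bigr)\le f(X)-f(A).$$

*Proof.* The differences $f(X\cap L_i)-f(X\cap L_{i-1})$ add up to $f(X)-f(A)$. Such a difference is zero if $v_i\notin X$, and by (1) it is at least $f(L_i)-f(L_{i-1})$ if $v_i\in X$. ■

Let $D=(V,F)$ be an acyclic directed graph, and let $N(v)$ be the set of heads of the arcs leaving $v$. An ordering of $V\setminus A$ is *admissible* if no arc goes from an earlier vertex to a later one, that is, if $N(v_i)\subseteq L_{i-1}$ for all $i$. Topological sorting gives an admissible ordering for every $A$.

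A *flow* is a function $\varphi$ on $V\times V$ with $\varphi(a,b)=-\varphi(b,a)$. To *send* an amount $c$ from $a$ to $b$ is to add $c$ to $\varphi(a,b)$ and subtract $c$ from $\varphi(b,a)$. The second fact is Rédei's theorem [11] on Hamiltonian paths in tournaments, adapted to respect $D$.

**Lemma 2.2** *Given a flow $\varphi$, any admissible ordering can be rearranged with $O(|V|^2)$ operations into an admissible ordering such that*

$$\varphi(v_i,v_{i+1})\le 0\quad\text{or}\quad (v_{i+1},v_i)\in F\qquad(1\le i<m).\tag{2}$$

*Proof.* Use insertion sort. Starting from an empty list, take the vertices in the given order. Append the next vertex $v$, and move it forward past its predecessor $a$ as long as $a$ exists, $\varphi(a,v)>0$, and $(v,a)\notin F$. These moves preserve admissibility.

When $v$ stops, the pair that it forms with its predecessor, if any, satisfies (2). If $v$ has a successor $b$, then it has just passed $b$, so $\varphi(v,b)<0$. All other consecutive pairs were consecutive before $v$ was inserted. ■

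## 3 The Main Algorithm

From now on, a *minimizer* is a subset of $U$ that minimizes the given function $f$. The algorithm remembers the least value $\mu$ that the oracle has returned so far, together with a set $W$ attaining it. Both are updated at every oracle call, including the calls made inside Imply.

The algorithm also keeps an acyclic directed graph $D=(V,F)$ whose vertices are disjoint nonempty subsets of $U$. We identify a set of vertices with its union, so that $f$ is also a submodular function on $2^V$. The following property is maintained.

$(\ast)$ *Every minimizer is a set $X\subseteq V$ such that $N(v)\subseteq X$ for all $v\in X$.*

**Algorithm Minimize:**

**Step 0:** Let $V$ consist of the singletons of $U$, and put $F:=\emptyset$.

**Step 1:** Evaluate $f(V)$, and evaluate $f(N(v))$ and $f(N(v)+v)$ for all $v\in V$. Then put $\mu_0:=\mu$ and
$$\delta:=\max\{f(N(v)+v)-\mu_0\mid v\in V\},$$
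with $\delta:=0$ if $V$ is empty. If $\delta=0$, return $W$. Otherwise let $u$ attain the maximum, and put $A:=N(u)+u$.

**Step 2:** If $A=V$, delete $u$ from $D$ and go to Step 1.

**Step 3:** Let $w\in V\setminus A$ be the output of Imply$(u)$. Add the arc $(u,w)$, and merge the strongly connected component of $u$ into one vertex, discarding loops and duplicate arcs. Go to Step 1. ■

Note that $\delta\ge0$, because $\mu_0$ is the least value seen.

**Lemma 3.1** *With $\mu_0$ and $\delta$ as computed in Step 1, every admissible ordering of the complement of any subset of $V$ satisfies $f(L_i)\le f(L_0)+i\delta$ for all $i$. Moreover, $\min f\ge\mu_0-n\delta$.*

*Proof.* Since $N(v_i)\subseteq L_{i-1}$, inequality (1) gives

$$f(L_i)-f(L_{i-1})\le f(N(v_i)+v_i)-f(N(v_i))\le(\mu_0+\delta)-\mu_0=\delta.$$

This proves the first claim. By $(\ast)$ we may take a minimizer as $L_0$, which gives $\mu_0\le f(V)\le\min f+n\delta$. ■

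In particular, the set $W$ returned when $\delta=0$ is a minimizer.

It remains to check $(\ast)$, which is clear after Step 0. In Step 2, a minimizer containing $u$ would be equal to $A=V$. This is impossible because $f(A)=\mu_0+\delta>\mu_0$, so $u$ may be deleted. In Step 3, Theorem 4.3 below shows that the new arc preserves $(\ast)$. A minimizer then contains all or none of a strongly connected component, so the merge preserves $(\ast)$ as well. Every new cycle passes through $u$, so the merged graph is again acyclic.

## 4 The Implication Procedure

The procedure Imply$(u)$ finds a vertex outside $A=N(u)+u$ that belongs to every minimizer containing $u$. When it is called, we have $A\ne V$ and $f(A)=\mu_0+\delta$ with $\delta>0$. During the call $D$, $\mu_0$, and $\delta$ are fixed, while $\mu$ may decrease.

**Procedure Imply$(u)$:**

**Step 0:** Put $\varphi:=0$ and $v_0:=u$. Take an admissible ordering $(v_1,\dots,v_m)$ of $V\setminus A$.

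**Step 1:** Perform $n^4$ rounds, each consisting of the following two parts.

- **(1-1)** Rearrange $(v_1,\dots,v_m)$ by Lemma 2.2 so that (2) holds.
- **(1-2)** Evaluate $f(L_0),\dots,f(L_m)$. With the updated $\mu$, put $c_i:=f(L_i)-\mu$ for $0\le i\le m$. Send $c_i$ from $v_i$ to $v_{i+1}$ for $0\le i<m$.

**Step 2:** Return a vertex $w$ that served as $v_1$ in (1-2) most often. ■

Lemma 3.1 gives $f(L_i)\le f(A)+(n-1)\delta=\mu_0+n\delta$ and $\mu\ge\mu_0-n\delta$. We also have $\mu\le\mu_0$ and $\mu\le f(L_i)$. Hence in every round

$$c_0\ge\delta\qquad\text{and}\qquad 0\le c_i\le 2n\delta\quad(0\le i\le m).\tag{3}$$

**Lemma 4.1** *If $a\ne u$ and $(b,a)\notin F$, then $\varphi(a,b)\le 2n\delta$ throughout the procedure.*

*Proof.* The amounts sent are nonnegative, so $\varphi(a,b)$ can increase only when $(a,b)=(v_i,v_{i+1})$ for some $i\ge1$. At that moment it is nonpositive by (2), and it increases by at most $2n\delta$ by (3). ■

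For $X\subseteq V$, let $\Phi(X)=\sum_{a\in X,\ b\in V\setminus X}\varphi(a,b)$ be the net flow out of $X$.

**Lemma 4.2** *If a minimizer $X$ contains $u$, then $\Phi(X)\le0$ after every round.*

*Proof.* By $(\ast)$ we have $A\subseteq X$. Consider one round, and put $\chi_i=1$ if $v_i\in X$ and $\chi_i=0$ otherwise. Since $\chi_0=1$, the round changes $\Phi(X)$ by

$$\sum_{i=0}^{m-1}(\chi_i-\chi_{i+1})c_i=c_0+\sum_{i=1}^{m}\chi_i(c_i-c_{i-1})-\chi_m c_m.$$

By Lemma 2.1 and $c_m\ge0$, this is at most $c_0+f(X)-f(A)=f(X)-\mu\le0$. Initially $\Phi(X)=0$. ■

**Theorem 4.3** *Every minimizer that contains $u$ contains the vertex $w$ returned by* Imply$(u)$.

*Proof.* The vertex $w$ served as $v_1$ in at least $n^3$ rounds. Each time $u$ sent it at least $\delta$, and nothing is ever sent to $u$. Thus $\varphi(u,w)\ge n^3\delta$ at the end.

Suppose that a minimizer $X$ contains $u$ but not $w$. Then $\varphi(u,w)$ is one of the terms of $\Phi(X)$, and there are $p\le n^2/4$ other terms $\varphi(a,b)$. For each of them $b\ne u$, and $(a,b)\notin F$ by $(\ast)$. Lemma 4.1 therefore gives $\varphi(a,b)=-\varphi(b,a)\ge-2n\delta$. It follows that

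$$\Phi(X)\ge(n^3-2np)\,\delta>0,$$

contrary to Lemma 4.2. ■

## 5 Complexity

We count additions, subtractions, comparisons, and elementary bookkeeping steps as operations.

**Lemma 5.1** *The algorithm deletes at most $n$ vertices and calls* Imply *at most $n(n-1)$ times.*

*Proof.* A deletion permanently discards at least one element of $U$. Call an ordered pair $(x,y)$ of distinct elements of $U$ *settled* if one of them has been discarded, or they lie in the same vertex, or an arc goes from the vertex of $x$ to the vertex of $y$. A settled pair stays settled. The output of Imply$(u)$ lies outside $N(u)+u$, so the arc added after each call settles a new pair. ■

**Theorem 5.2** *Let $f$ be a submodular function on the subsets of an $n$-element set, with values in a totally ordered abelian group. The algorithm* Minimize *is fully combinatorial, and it finds a minimizer of $f$ with $O(n^7)$ oracle calls and $O(n^8)$ other operations.*

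*Proof.* Correctness was established in Sections 3 and 4. Function values are only added, subtracted, and compared, and the counters need only increments and comparisons.

A round of Imply takes at most $n$ oracle calls and $O(n^2)$ operations, including those needed to write down the queried sets. One call of Imply thus takes $O(n^5)$ oracle calls and $O(n^6)$ operations. The rest of an iteration of Minimize takes $O(n)$ oracle calls and $O(n^2)$ operations. By Lemma 5.1 there are at most $n^2+1$ iterations. ■

## References

[1] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman, and O. Waarts: Fairness in scheduling, *J. Algorithms*, 29 (1998), 306–357.

[2] D. Dadush, L. A. Végh, and G. Zambelli: Geometric rescaling algorithms for submodular function minimization, arXiv:1707.05065; extended abstract in *Proc. SODA*, 2018.

[3] J. Edmonds: Submodular functions, matroids, and certain polyhedra, *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, 69–87.

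[4] A. Ene and H. L. Nguyen: A faster strongly polynomial time algorithm for submodular function minimization, arXiv:2610.25403.

[5] M. Grötschel, L. Lovász, and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, 1988.

[6] S. Iwata: A fully combinatorial algorithm for submodular function minimization, *J. Combin. Theory*, B84 (2002), 203–212.

[7] S. Iwata: A faster scaling algorithm for minimizing submodular functions, *SIAM J. Comput.*, 32 (2003), 833–840.

[8] S. Iwata, L. Fleischer, and S. Fujishige: A combinatorial strongly polynomial algorithm for minimizing submodular functions, *J. ACM*, 48 (2001), 761–777.

[9] S. Iwata and J. B. Orlin: A simple combinatorial algorithm for submodular function minimization, *Proc. SODA*, 2009, 1230–1237.

[10] N. Kamiyama: A fully combinatorial submodular function minimization algorithm with priority updates, arXiv:2612.42215.

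[11] L. Rédei: Ein kombinatorischer Satz, *Acta Litt. Sci. Szeged*, 7 (1934), 39–43.

[12] A. Schrijver: A combinatorial algorithm minimizing submodular functions in strongly polynomial time, *J. Combin. Theory*, B80 (2000), 346–355.
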